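# What Dropout Measures: The Part of the Rashomon Set Explored by $m$ Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout estimates predictive multiplicity by perturbing a trained model $m$ times and keeping the perturbations that stay in the Rashomon set. The result is known to be an under-estimate, but the quantity it estimates has not been identified. We identify it. For ridge regression, tuned Gaussian dropout reports the prediction ranges of a smaller Rashomon set, whose loss carries the extra penalty $\lambda_m\sum_j(w_j/w_j^*-1)^2$. The penalty is fixed by
$$\det(I+H/\lambda_m)=m^2,$$
where $H$ is the curvature of the loss in the dropout multipliers. Our two-sided bounds hold for every design and dimension, and the relative error vanishes as the effective dimension grows. The formula extends to logistic regression and smooth networks at small loss tolerance, and to rescaled Bernoulli dropout when no single weight dominates. A coarser description holds for general convex losses. As a consequence, the squared ranges reported by Gaussian dropout sum to $O(\epsilon\log m)$ in expectation over the training set, while for least squares with $d$ features the true sum is $4\epsilon d$. We also find the best per-weight variances, and show that model selection by dropout can reverse the true order.

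## 1 Introduction

Many models can fit a dataset almost equally well (Breiman, 2001) and still disagree about an individual (Marx et al., 2020). Auditing this disagreement means optimizing that individual's score over the Rashomon set. Adversarial weight perturbation (AWP) does so directly, at the price of separate optimizations for every sample (Hsu and Calmon, 2022).

Hsu, Li, Hu and Chen (2024) proposed a much cheaper audit: apply dropout to one trained model, discard the draws whose loss is too large, and compute the metrics on the rest. Later studies have adopted it (Baltz et al., 2026). Their theory bounds the probability that a draw belongs to the Rashomon set. Membership, however, says nothing about how much of the set the draws reveal, and in their experiments AWP finds more multiplicity. They also remark that dropout may reach only models near the trained one.

We therefore ask: **is there a set whose true multiplicity is what $m$ dropout draws report?** For quadratic losses there is, and it is again a Rashomon set, with the same minimizer and the same tolerance $\epsilon$. A finite budget acts as a ridge penalty on relative weight changes, and one penalty strength serves every individual. The formula quantifies the locality of dropout and gives its sample complexity. To our knowledge, neither was known. It also settles, for quadratic losses, how much can be gained from unequal dropout parameters, a direction proposed by Hsu et al.

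All proofs are in the Appendix.

## 2 Background and related work

Let $w^*$ minimize a loss $L$ on samples $x_1,\dots,x_n$. We write $|\cdot|$ for the Euclidean norm, $\gamma$ for standard Gaussian measure, and $Q(y)=\Pr\{N(0,1)\ge y\}$. Logarithms are natural, and $c,C$ are positive absolute constants.

**The Rashomon set.** For $\epsilon>0$, let $\mathcal R=\{w:L(w)\le L(w^*)+\epsilon\}$. For ridge regression, $L(w)=|Xw-y|^2+\lambda_0|w|^2$, this is an ellipsoid (Semenova et al., 2022). Hessian ellipsoids are also used to study the Rashomon sets of logistic models (Fox et al., 2026).

**Measuring predictive multiplicity.** The viable prediction range (VPR) of an input is its largest score over $\mathcal R$ minus its smallest (Watson-Daniels et al., 2023). In binary classification, these two endpoints also determine ambiguity and Rashomon Capacity. The sampling guarantees we know concern averages: disagreement (Kulynych et al., 2023), a surrogate for score variance (Hsu et al., 2024, Proposition 5), and dropout moments (Pim and Pryer, 2026). They do not control the endpoints. For other ways of generating models, Frohnapfel et al. (2026) observe that ambiguity stabilizes after a few models.

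**Gaussian samples and ridge penalties.** Without rejection, $m$ Gaussian draws asymptotically fill out $\sqrt{2\log m}$ times their covariance ellipsoid (Goodman, 1988). Rejection brings in small-ball probabilities (Kuelbs and Li, 1993; Mourtada, 2026). Our answer links two familiar quantities, the ridge leverage score (Alaoui and Mahoney, 2015) and the information gain (Srinivas et al., 2010).

The closest analogue is that a random $k$-dimensional sketch behaves like a ridge penalty of effective dimension $k$ (Dereziński et al., 2020; see also Cheng et al., 2026). There one optimizes over a subspace, and a trace sets the penalty. Here one selects among samples, and a determinant sets it. Our proofs use the classical reduction of a ratio of quadratic forms to one indefinite form (see Imhof, 1961) and the shifting of small balls (see van der Vaart and van Zanten, 2008).

## 3 The Rashomon set explored by dropout

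### 3.1 Formulation

Dropout multiplies $d$ weights, or groups of weights, by $1+v_1,\dots,1+v_d$. Let $F(v)$ be the resulting increase in loss. The perturbation is *accepted* if $F(v)\le\epsilon$. Gaussian dropout takes $v=\sqrt\alpha Z$ with $Z\sim N(0,I_d)$.

Draw $Z_1,\dots,Z_m$ independently. For an input $x$, let $\widehat V_m(x)$ be the range of its score over all accepted perturbations $\sqrt\alpha Z_j$, with $j\le m$ and $\alpha\ge0$. This idealizes the sweep over variances made by Hsu et al. Upper bounds on $\widehat V_m$ apply to every schedule of variances, even one chosen after seeing the draws. Proposition 3 shows that one well-chosen variance per input does asymptotically as well.

### 3.2 Ridge regression

Put $W=\operatorname{diag}(w^*)$. Then $F(v)=v^\top Hv$, and the score of $x$ changes by $g^\top v$, where
$$H=W(X^\top X+\lambda_0I)W,\qquad g=Wx.$$
The results below hold for any nonzero $H\succeq0$ and any $g\ne0$. For $\lambda>0$, define
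$$J(\lambda)=\tfrac12\log\det(I+H/\lambda),\qquad D(\lambda)=\operatorname{tr}H(H+\lambda I)^{-1},\qquad t_\lambda^2=g^\top(H+\lambda I)^{-1}g.$$
Scaling a draw to the boundary of the Rashomon set changes the score by $\sqrt\epsilon\,\Gamma$, where
$$\Gamma=g^\top Z\big/\sqrt{Z^\top HZ}.$$
Measured on the scale $t_\lambda$, the tail of $\Gamma$ has nearly matching bounds that do not depend on the input.

**Proposition 1.** *For all $\lambda>0$ and $\eta\in(0,1)$,*
$$\Pr\{\Gamma\ge t_\lambda\}\ge\frac{e^{-J(\lambda)}}{2+\sqrt{2\pi D(\lambda)}},\qquad \Pr\Big\{\Gamma\ge\frac{t_\lambda}{\sqrt{1-\eta}}\Big\}\le\frac{e^{-J(\lambda)}}{2\sqrt\eta}.\tag{1}$$

Reaching the level $t_\lambda$ thus takes about $e^{J(\lambda)}$ draws. For real $M>1$, let $\lambda_M$ be the unique solution of $\det(I+H/\lambda_M)=M^2$, and set
$$\mathcal E_M=\{v:F(v)+\lambda_M|v|^2\le\epsilon\},\qquad V_M(x)=2\sqrt\epsilon\,t_{\lambda_M},\qquad D_M=D(\lambda_M).\tag{2}$$
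The set $\mathcal E_M$ is the Rashomon set of the penalized loss, and $V_M(x)$ is its exact VPR. Our main result says that this is what dropout reports.

**Proposition 2.** *Let $q_M=1/\big(M(2+\sqrt{2\pi D_M})\big)$ and $\eta,\rho\in(0,1)$.*

*(a) For every $m\ge1$ and $M>1$,*
$$\Pr\{\widehat V_m<V_M\}\le2e^{-mq_M},\qquad \Pr\Big\{\widehat V_m\ge\frac{V_M}{\sqrt{1-\eta}}\Big\}\le\frac{m}{M\sqrt\eta}.$$

*(b) If $D_m\ge\max\{40,\,11\log(D_m/\rho)\}$, then with probability at least $1-\rho$,*
$$\Big|\log\frac{\widehat V_m(x)}{V_m(x)}\Big|\le\frac{6\log(D_m/\rho)}{D_m}.$$

*(c) If $mq_M\ge C\big(d\log(2/q_M)+\log(2/\rho)\big)$, then with probability at least $1-\rho$ the convex hull of the accepted perturbations contains all of $\mathcal E_M$.*

In particular, $\widehat V_m/V_m\to1$ in probability along any sequence of problems with $D_m\to\infty$. Some such condition is needed: for $H=\operatorname{diag}(1,0)$ and $g=e_2$, the variable $\Gamma$ is Cauchy and $\widehat V_m$ does not concentrate. Part (b) describes ranges of scores. The dropout models themselves need not lie in $\mathcal E_m$.

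For $H=I$, the ratio of $V_m$ to the true VPR is $\sqrt{1-m^{-2/d}}$. In general, along an eigenvector with eigenvalue $h>0$, the ratio is $\sqrt{h/(h+\lambda_m)}$. Dropout therefore misses most in the flat directions, where the Rashomon set is widest.

**Proposition 3.** *Suppose $D=D(\lambda)\ge16$. Let $v_\lambda=\sqrt\epsilon\,(H+\lambda I)^{-1}g/t_\lambda$ and $\alpha_*=|v_\lambda|^2/(D+4\sqrt D)$. A draw $v=\sqrt{\alpha_*}Z$ satisfies*
$$\Pr\big\{F(v)\le\epsilon,\ g^\top v\ge(1-4/\sqrt D)\sqrt\epsilon\,t_\lambda\big\}\ge\tfrac14e^{-J(\lambda)-3\sqrt D}.\tag{3}$$
*If $D_m\to\infty$ and $\lambda=\lambda_me^{20/\sqrt{D_m}}$, then $m$ draws at this one variance report the range $(1+o_P(1))V_m$.*

Insisting on a high acceptance probability can lose an unbounded factor. Take $H=\operatorname{diag}(j^{-2})$, $g=e_d$, and $d\gg\log m\gg1$. Then $J(\lambda)\asymp D(\lambda)\asymp\lambda^{-1/2}$ near $\lambda_m$, so $V_m\asymp\sqrt\epsilon\log m$. By Lemma A.1, acceptance probability at least $1/2$ forces $\alpha\le4e\epsilon/\operatorname{tr}H$. Such draws report a range of only $O_P(\sqrt{\epsilon\log m})$.

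### 3.3 Linear models with convex losses

Now let $K=\{v:F(v)\le\epsilon\}$ be any compact convex set with $0$ in its interior, and keep the score linear. Define $\tau_M$ by $\Pr\{\tau_MZ\in K\}=1/M$. Let $V_M^{\rm loc}$ be the VPR of
$$K\cap\{v:|v|\le\tau_M\sqrt{2\log M}\}.$$

**Proposition 4.** *For all $M,\beta>1$,*
$$\Pr\{\widehat V_m>V_M^{\rm loc}\}\le\frac{2m}M,\qquad \Pr\big\{\widehat V_m<(1-1/\beta)V_M^{\rm loc}\big\}\le2e^{-mQ(\beta\sqrt{2\log M})}.$$
*The second bound holds even if all draws use the variance $\tau_M^2/\beta^2$.*

So $o(M)$ draws report no more than this local set contains, and $M^{\beta^2+o(1)}$ draws report a fraction $1-1/\beta$ of its range. A typical draw at noise level $\tau$ has length about $\tau\sqrt d$, yet the radius that matters is $\tau\sqrt{2\log M}$.

### 3.4 Extension to feed-forward neural networks

The sharp formula survives when the loss is nearly quadratic along the sampled rays. Write $\widehat V_m^{\rm quad}$ for the estimate of Section 3.2, computed from the same draws.

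**Proposition 5.** *(a) Consider any network for which $F(v)=v^\top Hv+o(|v|^2)$, with $H\succeq0$ nonzero, and the score changes by $g^\top v+o(|v|)$. Scale each draw until it first leaves the Rashomon set. For fixed $m$, almost surely,*
$$\widehat V_m=\widehat V_m^{\rm quad}+o(\sqrt\epsilon)\qquad(\epsilon\to0).$$

*(b) Suppose dropout acts on a logistic output layer with inputs $x_i$, the loss is cross-entropy with an optional ridge term, and the score is the logit. Take $H=\frac12\nabla^2F(0)\ne0$ and $M=2mn/\rho$. If $b=\max_iV_M(x_i)\le1/2$, then with probability at least $1-\rho$, for all inputs,*
$$e^{-b}\,\widehat V_m^{\rm quad}\le\widehat V_m\le e^{b}\,\widehat V_m^{\rm quad}.$$

Singular $H$ is allowed, so over-parameterized models are covered. Part (b) requires only the ranges over $\mathcal E_M$ to be small. The true ranges may be large.

### 3.5 Bernoulli dropout

Consider Bernoulli dropout with rate $p\le1/2$ and the usual rescaling by $1/(1-p)$. The $v_j$ are independent and centered, with $|v_j|\le1$ and variance $\alpha=p/(1-p)$. For $u>0$, let
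$$P_B(\epsilon,u)=\Pr\{v^\top Hv\le\epsilon,\ g^\top v\ge u\},$$
and let $P_G$ be the same probability for Gaussian dropout with variance $\alpha$. The events of interest have probability about $1/m$, so we need a comparison with an exponentially small error.

**Proposition 6.** *(a) Let $\eta\in(0,1)$ and $b\ge1$. If $\max_j(H_{jj}/\epsilon+g_j^2/u^2)^{1/2}\le c\eta^7b^{-7/2}$, then*
$$P_B(\epsilon,u)\le P_G\big((1+\eta)^2\epsilon,(1-\eta)u\big)+e^{-b},$$
*and the same holds with $B$ and $G$ exchanged.*

*(b) In the setting of Section 3.2, suppose $D_m\to\infty$ and*
$$\max_j\big(H_{jj}/\epsilon+g_j^2/V_m^2\big)=o\big((\log m)^{-7}\big).$$
*Then $m$ Bernoulli draws at any prescribed rates $p\le1/2$ report a range of at most $(1+o_P(1))V_m$. If the variance $\alpha_*$ in the last sentence of Proposition 3 is at most $1$, then a rate with $p/(1-p)=(1-o(1))\alpha_*$ attains this value.*

The condition on single weights cannot be removed. Take $H=I_d$, $g=e_1$, $\epsilon=2$ and $p=1/d$. With probability at least $1/(ed)$, only the first weight is dropped. That draw is accepted and moves the score by $1$. Hence $m=d^2$ Bernoulli draws report a range of at least $1$ with high probability, whereas $V_m\to0$.

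## 4 Measuring predictive multiplicity with dropout models

We return to Gaussian dropout on ridge regression. Proposition 1 controls each endpoint of the range, so it also controls thresholded decisions. Write $A_M(\epsilon)$ for the ambiguity of $\mathcal E_M$ at tolerance $\epsilon$, and $\widehat A_m$ for the dropout estimate. Applying (1) to each sample, in the direction of the decision threshold, gives
$$(1-e^{-mq_M})\,A_M(\epsilon)\ \le\ \mathbb E\widehat A_m\ \le\ A_M\Big(\frac{\epsilon}{1-\eta}\Big)+\frac m{2M\sqrt\eta}.$$

Summing over samples gives a limit that depends only on the budget and the tolerance.

**Proposition 7.** *For every ridge regression problem and every $\eta\in(0,1)$,*
$$\mathbb E\sum_{i=1}^n\widehat V_m(x_i)^2\le\frac{4\epsilon}{1-\eta}\log\frac{e^2m^2}{\eta}.$$
*This remains true if the draws come from any centered Gaussian distribution.*

For least squares of rank $d$, the true sum is $4\epsilon d$, because the leverage scores sum to $d$. The UCI experiments of Hsu et al. use $2100$ Gaussian draws. At that budget, $\eta=0.05$ gives the bound $4\epsilon\cdot21.4$. On a least-squares problem of rank $1000$, dropout would therefore report in expectation less than $2.2\%$ of the total squared range, however it is tuned.

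## 5 Applications of the formula

**Choosing a variance for each weight.** Assume $H\succ0$, and replace $Z$ by $SZ$ for a positive diagonal matrix $S$. We want one profile $S$ that reaches a fraction $f\in(0,1)$ of the true range for every input. The best success probability per draw is
$$q^*(f)=\sup_S\ \inf_{g\ne0}\ \Pr\Big\{\frac{g^\top SZ}{\sqrt{Z^\top SHSZ}}\ge f\sqrt{g^\top H^{-1}g}\Big\}.$$
Define
$$M(f)=\min\big\{\det(I+\Lambda^{-1}H)^{1/2}:\ \Lambda\text{ diagonal},\ 0\prec\Lambda\preceq(f^{-2}-1)H\big\}.\tag{4}$$

**Proposition 8.** *For every $\eta\in(0,1)$,*
$$\frac1{(2+\sqrt{2\pi d})\,M(f)}\le q^*(f)\le\frac1{2\sqrt\eta\,M(f\sqrt{1-\eta})}.$$
*Problem (4) is convex, and variances proportional to $1/\Lambda_{jj}$ at its optimum achieve the lower bound. Moreover, $M(f)\ge(1-f^2)^{-d/2}$, with equality exactly when $H$ is diagonal.*

Unequal variances can thus remove poor coordinate scaling, but not the exponential cost. For $d=1000$, every profile leaves an input that needs more than $10^{60}$ draws to reach half of its range.

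**Selecting among models.** Hsu et al. suggest deploying the model with the smallest dropout estimate. But $H$ depends on the parametrization, and this can reverse the order of two models that make identical predictions.

Let $y=(1,\kappa,\dots,\kappa)\in\mathbb R^d$ with $\kappa>0$. Model A is least squares with $X=I_d$. Model B is least squares with $r$ orthonormal features, $1<r<d$, whose sum is parallel to $y$. Both interpolate $y$. Every prediction vector in B's Rashomon set is also in A's, so B has no larger VPR on any sample. The true totals of squared ranges are $4\epsilon d$ for A and $4\epsilon r$ for B.

For B, the matrix $H$ is scalar, and the reported total tends to $4\epsilon r$ as $m\to\infty$, uniformly in $\kappa$. For A, sample $i$ has $\Gamma=y_iZ_i/|\operatorname{diag}(y)Z|$, so for fixed $m$ the reported total has limit at most $4\epsilon$ as $\kappa\to0$. With $m$ large and then $\kappa$ small, dropout selects A with high probability, although its true total is larger by the arbitrary factor $d/r$.

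## 6 Discussion

**Limitations.** The sharp formula needs a loss that is quadratic, or nearly so along the sampled rays. For general networks we prove it only as $\epsilon\to0$, and it says nothing about other basins. We assume that $w^*$ minimizes the loss defining the Rashomon set, whereas a held-out loss would add a linear term. Since $D_m\le2\log m$, the relative error in Proposition 2(b) decays slowly. At ordinary budgets, Propositions 1, 2(a) and 7 are the applicable statements. Discrepancy is not determined by individual ranges and is not covered.

**Future directions.** The Bernoulli example shows that sparse noise can beat Gaussian noise exponentially when single weights matter. Describing the explored set in that regime remains open, as does the best power of $\log m$ in Proposition 6. It would also be useful to estimate $\lambda_m$ on trained networks and report it with the metrics, since it shows which directions an audit could not see.

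## A Omitted proofs

### A.1 Useful lemmas

**Lemma A.1.**

*(i) For $y\ge0$, we have $e^{-y^2/2}/(2+\sqrt{2\pi}\,y)\le Q(y)\le\frac12e^{-y^2/2}$.*

*(ii) If $\gamma(A)\ge Q(y)$, then $\gamma(A+h)\ge Q(y+|h|)$.*

*(iii) For $u>0$, we have $\Pr\{Z^\top HZ\le u\operatorname{tr}H\}\le\sqrt{eu}$.*

*Proof.* (i) The upper bound is standard. With $\varphi$ the normal density, $\varphi(y)/Q(y)-y$ is the mean of the density proportional to $e^{-ys-s^2/2}$ on $s\ge0$. This mean decreases in $y$ and equals $\sqrt{2/\pi}$ at $y=0$, which gives the lower bound.

(ii) We have $\gamma(A+h)=\int_Ae^{-h^\top z-|h|^2/2}\,d\gamma(z)$. Among sets of a given measure, a half-space $\{h^\top z\ge\text{const}\}$ minimizes this integral.

(iii) Use $\det(I+\theta H)\ge1+\theta\operatorname{tr}H$. Markov's inequality bounds the probability by $e^{\theta u\operatorname{tr}H/2}(1+\theta\operatorname{tr}H)^{-1/2}$. Take $\theta=1/(u\operatorname{tr}H)$. ∎

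**Lemma A.2.** *The functions $J$, $D$ and $t_\lambda$ decrease in $\lambda$, and $D\le2J$. For $0\le y\le1$,*
$$D(\lambda e^y)\ge e^{-y}D(\lambda),\qquad t_{\lambda e^y}\ge e^{-y/2}t_\lambda,$$
$$J(\lambda e^y)\le J(\lambda)-\frac{yD(\lambda)}{2e},\qquad J(\lambda e^{-y})\ge J(\lambda)+\frac{yD(\lambda)}2.$$

*Proof.* Diagonalize $H$. The inequality $s/(1+s)\le\log(1+s)$ gives $D\le2J$, and $h+\lambda e^y\le e^y(h+\lambda)$ gives the first line. For the second, integrate $dJ/d\log\lambda=-D/2$. ∎

The next lemma quotes two published results, which are needed only for Bernoulli dropout.

**Lemma A.3.** *Let $Y\in\mathbb R^k$ be a sum of independent centered vectors of norm at most $a$. Let $Y'$ be centered Gaussian with the same covariance, whose largest eigenvalue is $\sigma^2$.*

*(i) (Zaitsev, 1987, Theorem 1.1.) For every Borel set $A$, with $A^s$ its $s$-neighborhood,*
$$\Pr\{Y\in A\}\le\Pr\{Y'\in A^s\}+Ck^{5/2}\exp\big(-s/(Ck^{5/2}a)\big),$$
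*and the same holds with $Y$ and $Y'$ exchanged.*

*(ii) (Klein and Rio, 2005, Theorems 1.1 and 1.2.) For $s>0$,*
$$\Pr\big\{\big||Y|-\mathbb E|Y|\big|\ge s\big\}\le2\exp\Big(-\frac{s^2}{2\sigma^2+4a\,\mathbb E|Y|+3as}\Big).$$

### A.2 Proof of Proposition 1

Write $t=t_\lambda$ and $G=H+\lambda I$. The vector $z=G^{-1/2}g/t$ has unit norm. For $0\le\eta<1$, put $B_\eta=H-(1-\eta)gg^\top/t^2$. Then
$$B_\eta+\lambda I=G^{1/2}\big(I-(1-\eta)zz^\top\big)G^{1/2}.\tag{A.1}$$
Since $Z^\top HZ>0$ almost surely and $\Gamma$ is symmetric,
$$\Pr\{\Gamma\ge t/\sqrt{1-\eta}\}=\tfrac12\Pr\{Z^\top B_\eta Z\le0\}.\tag{A.2}$$

*Upper bound.* For $\eta>0$, (A.1) shows that $I+B_\eta/\lambda$ is positive definite with determinant $\eta e^{2J}$. Hence
$$\Pr\{Z^\top B_\eta Z\le0\}\le\mathbb E\,e^{-Z^\top B_\eta Z/(2\lambda)}=e^{-J}/\sqrt\eta.$$

*Lower bound.* By (A.1), the smallest eigenvalue of $B_0$ is exactly $-\lambda$. Let $\mu_1\ge\dots\ge\mu_{d-1}$ be its other eigenvalues, and let $h_1\ge\dots\ge h_d$ be those of $H$. Rank-one interlacing gives $0\le h_{i+1}\le\mu_i\le h_i$.

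Put $U=\sum_i\mu_i\zeta_i^2/\lambda$, with $\zeta_i$ independent standard normals. Diagonalizing $B_0$ in (A.2) and using Lemma A.1(i),
$$\Pr\{\Gamma\ge t\}=\mathbb E\,Q(\sqrt U)\ge\mathbb E\frac{e^{-U/2}}{2+\sqrt{2\pi U}}=\prod_i(1+\mu_i/\lambda)^{-1/2}\ \widetilde{\mathbb E}\frac1{2+\sqrt{2\pi U}}.$$
Under $\widetilde{\mathbb E}$, the $\zeta_i$ are independent centered normals with variances $\lambda/(\lambda+\mu_i)$. The product is at least $e^{-J}$, and $\widetilde{\mathbb E}U=\sum_i\mu_i/(\lambda+\mu_i)\le D$. The function $s\mapsto1/(2+\sqrt{2\pi s})$ is convex and decreasing, so Jensen's inequality finishes the proof. ∎

### A.3 Proof of Proposition 2

With $\Gamma_j$ the value of $\Gamma$ at $Z_j$,
$$\widehat V_m=\sqrt\epsilon\,\big(\max\{0,\Gamma_1,\dots,\Gamma_m\}-\min\{0,\Gamma_1,\dots,\Gamma_m\}\big).\tag{A.3}$$

(a) Each of the events $\pm\Gamma_j\ge t_{\lambda_M}$ has probability at least $q_M$. If both signs occur among the draws, then $\widehat V_m\ge V_M$. This gives the first bound. The event in the second bound forces $|\Gamma_j|\ge t_{\lambda_M}/\sqrt{1-\eta}$ for some $j$, so (1) and a union bound apply.

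(b) Write $D=D_m$, $\ell=\log(D/\rho)$ and $y=11\ell/D\le1$.

First apply (a) with $\lambda_M=\lambda_me^y$. Lemma A.2 gives $m/M\ge e^{yD/(2e)}\ge(D/\rho)^2$. Also $2+\sqrt{2\pi D_M}\le D$. Hence $\widehat V_m\ge e^{-y/2}V_m$, except with probability at most $2e^{-D/\rho^2}\le\rho/2$.

Next apply (a) with $\lambda_M=\lambda_me^{-y}$ and $\eta=1/D$. Then $\widehat V_m\le e^{y/2}(1-1/D)^{-1/2}V_m$, except with probability at most $\sqrt D\,e^{-yD/2}\le\rho/2$. Finally, $y/2+1/D\le6\ell/D$ because $\ell\ge2$.

(c) We use the $\varepsilon$-net theorem, as Naszódi (2019) does for convex hulls. It states that $Cq^{-1}(k\log(2/q)+\log(2/\rho))$ independent samples, with probability at least $1-\rho$, meet every set of probability at least $q$ in a class of VC dimension $k$ (Blumer et al., 1989).

Apply it to the points $\sqrt\epsilon Z_j/\sqrt{Z_j^\top HZ_j}$ and to half-spaces, for which $k=d+1$. By (1), each half-space $\{v:g^\top v\ge\max_{v'\in\mathcal E_M}g^\top v'\}$ has probability at least $q_M$. The support function of the convex hull therefore dominates that of $\mathcal E_M$. ∎

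### A.4 Proof of Proposition 3

Write $\bar v=v_\lambda$, $t=t_\lambda$ and $\alpha=|\bar v|^2/D$. Then
$$g^\top\bar v=\sqrt\epsilon\,t,\qquad \bar v^\top H\bar v+\lambda|\bar v|^2=\epsilon,\qquad\alpha\lambda\le\epsilon/D.$$
Let $\widetilde P$ be the law of $v=\bar v+\sqrt\alpha Y$, where $Y\sim N(0,(I+H/\lambda)^{-1})$. The variable $U=Y^\top HY/\lambda$ has mean $D$ and variance at most $2D$. By symmetry, it is uncorrelated with every linear function of $Y$. The density of $N(0,\alpha I)$ with respect to $\widetilde P$ is $e^{-J+T}$, where
$$T=(U-D)/2-\bar v^\top Y/\sqrt\alpha.$$
Under $\widetilde P$:

- The variable $T$ has mean $0$ and variance at most $3D/2$.
- The score change $g^\top v$ has mean $\sqrt\epsilon\,t$ and variance $\alpha\lambda t^2\le\epsilon t^2/D$.
- The loss $F(v)=\bar v^\top H\bar v+2\sqrt\alpha\,\bar v^\top HY+\alpha\lambda U$ has mean $\epsilon$. Since $H(I+H/\lambda)^{-1}H\preceq\lambda H$, its variance is at most $4\alpha\lambda\,\bar v^\top H\bar v+2D(\alpha\lambda)^2\le3\epsilon^2/D$.

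By Chebyshev's inequality, with $\widetilde P$-probability at least $1/4$ we have all of
$$T\ge-3\sqrt D,\qquad g^\top v\ge(1-2/\sqrt D)\sqrt\epsilon\,t,\qquad F(v)\le(1+4/\sqrt D)\epsilon.$$
This event has probability at least $\frac14e^{-J-3\sqrt D}$ under $N(0,\alpha I)$. Dividing $v$ by $(1+4/\sqrt D)^{1/2}$ gives (3).

For $\lambda=\lambda_me^{20/\sqrt{D_m}}$ and $D_m\ge400$, Lemma A.2 gives $D_m/e\le D\le D_m$ and $J(\lambda)\le\log m-(10/e)\sqrt{D_m}$. The probability in (3) is then at least $e^{\sqrt{D_m}/2}/(4m)$, and $t_\lambda=(1-o(1))t_{\lambda_m}$. Applying this to $\pm g$ gives the lower bound on the range. Proposition 2(b) gives the upper bound. ∎

### A.5 Proof of Proposition 4

Write $\tau=\tau_M$, $s=\sqrt{2\log M}$ and $K'=K\cap\{|v|\le\tau s\}$. Let $h_K$ denote the support function of $K$.

*Upper bound.* Both $K$ and the ball contain $0$ in their interiors. Convex duality therefore gives a decomposition $g=g_1+g_2$ with $h_{K'}(g)=h_K(g_1)+\tau s|g_2|$.

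With probability $1-1/M$, we have $\tau Z\notin K$, and then every accepted multiple $\tau'Z$ has $\tau'<\tau$. With probability at least $1-1/(2M)$, we have $g_2^\top Z\le s|g_2|$. On both events,
$$g^\top(\tau'Z)\le h_K(g_1)+\tau s|g_2|=h_{K'}(g).$$
Treating $-g$ costs another $1/(2M)$. A union bound over the draws gives $2m/M$.

*Lower bound.* Let $v^+$ and $v^-$ maximize and minimize $g^\top v$ on $K'$. Split $K/\tau$ at a median of $g^\top z$ into an upper part $A^+$ and a lower part $A^-$. Each has Gaussian measure $1/(2M)\ge Q(s)$. By Lemma A.1(ii), each of the sets
$$B^\pm=A^\pm+(\beta-1)v^\pm/\tau$$
has measure at least $Q(\beta s)$.

For $z\in B^\pm$, the perturbation $\tau z/\beta$ is a convex combination of a point of $\tau A^\pm\subseteq K$ and $v^\pm$, with weight $1-1/\beta$ on $v^\pm$. It is therefore accepted. A draw in $B^+$ and a draw in $B^-$ have scores differing by at least $(1-1/\beta)g^\top(v^+-v^-)$. Both sets are hit, except with probability at most $2e^{-mQ(\beta s)}$. ∎

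### A.6 Proof of Proposition 5

(a) Almost surely, $Z_j^\top HZ_j>0$ for all $j$, and $F(\tau Z_j)=(1+o(1))\tau^2Z_j^\top HZ_j$ as $\tau\to0$. The first exit is thus at $\tau=(1+o(1))\sqrt{\epsilon/Z_j^\top HZ_j}$. Up to that point the score changes by $\tau g^\top Z_j+o(\sqrt\epsilon)$, uniformly in $\tau$. Compare with (A.3).

(b) Put $g_i=Wx_i$. The logistic loss satisfies $|\ell'''|\le\ell''$, so $\ell''(z+s)/\ell''(z)\in[e^{-|s|},e^{|s|}]$; this device is due to Bach (2010). Since $\nabla F(0)=0$, Taylor's formula gives
$$e^{-\omega(v)}v^\top Hv\le F(v)\le e^{\omega(v)}v^\top Hv,\qquad \omega(v)=\max_i|g_i^\top v|.$$
If $b=0$, then $F$ is quadratic, so assume $b>0$. Let $v^{(j)}=\sqrt\epsilon Z_j/\sqrt{Z_j^\top HZ_j}$. By (1) with $\eta=1/2$, we have $\omega(v^{(j)})\le b$ for all $j$, except with probability at most $\sqrt2\,mn/M\le\rho$.

On this event, $F(e^{-b}v^{(j)})\le\epsilon$. Also $F(e^bv^{(j)})>\epsilon$, because $be^b<2b$. By convexity, the accepted multiples of $v^{(j)}$ form a segment ending between these two points. The score is linear, so the claim follows. ∎

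### A.7 Proof of Proposition 6

(a) Let $a$ be the maximum in the hypothesis. Put $Y=H^{1/2}v/\sqrt\epsilon$ and $T=g^\top v/u$ for the Bernoulli draw, and let $Y',T'$ be their Gaussian counterparts. The pair $(Y,T)$ is a sum of independent centered vectors of norm at most $a$, and it has the same covariance as $(Y',T')$.

Set $\mu_0=c_0\eta^2/b$ and $k=\lceil32/\mu_0\rceil$. We choose the absolute constant $c_0$ small, and then $c$ small in terms of $c_0$. Let $\Pi$ project onto the top $k$ eigenvectors of $\operatorname{Cov}Y$, padding with zero coordinates if $d<k$. Let $\mu$ be the $k$-th eigenvalue.

We have $\eta/(k^{5/2}a)\ge C'b/\eta$, where $C'$ can be made arbitrarily large by decreasing $c$. Also $b+\log k=O(b/\eta)$. Lemma A.3(i) in dimension $k+1$ therefore gives, for every Borel set $A$,
$$\Pr\{(\Pi Y,T)\in A\}\le\Pr\{(\Pi Y',T')\in A^{\eta/4}\}+e^{-b}/4,\tag{A.4}$$
and the same with the two laws exchanged.

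*Case $\mu\ge\mu_0$.* A Chernoff bound gives
$$\Pr\{|\Pi Y'|\le2\}\le\Pr\{\chi_k^2\le k/8\}\le(e/8)^{k/2}\le e^{-b}/2.$$
With (A.4), both $P_B(\epsilon,u)$ and $P_G(\epsilon,u)$ are at most $e^{-b}$.

*Case $\mu<\mu_0$.* Put $R=|(I-\Pi)Y|$, define $R'$ likewise, and let $r^2=\mathbb ER^2=\mathbb ER'^2$. Lemma A.3(ii) gives
$$\Pr\{|R-\mathbb ER|\ge s\}\le2\exp\big(-s^2/(2\mu_0+4ar+3as)\big).$$
Gaussian concentration gives the same bound for $R'$. Integrating it,
$$0\le r-\mathbb ER\le\sqrt{\operatorname{Var}R}\le C\sqrt{\mu_0+ar+a^2},$$
and likewise for $R'$. Since $\mu_0=c_0\eta^2/b$ and $a\le c\eta^2/b$, each of $R,R'$ lies within $\eta\max\{1,r\}/8$ of $r$, except with probability at most $e^{-b}/4$.

If $r>2$, both $P_B(\epsilon,u)$ and $P_G(\epsilon,u)$ are again at most $e^{-b}$. If $r\le2$, the deviations are at most $\eta/4$, and we take
$$A=\{(z,s):\sqrt{|z|^2+r^2}\le1+\eta/4,\ s\ge1\}.$$
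Outside the exceptional event for $R$, the conditions $|Y|\le1$ and $T\ge1$ imply $(\Pi Y,T)\in A$. Outside the exceptional event for $R'$, the condition $(\Pi Y',T')\in A^{\eta/4}$ implies $|Y'|\le1+\eta$ and $T'\ge1-\eta$. Now (A.4) gives the claim, and the reverse comparison is identical.

(b) Since $D_m\le2\log m$, we have $m\to\infty$. Fix $\eta$ and take $b=2\log m$. Part (a) eventually applies whenever $u$ is comparable to $V_m$ and the tolerance is comparable to $\epsilon$.

For the upper bound, take $u=\frac12(1+\eta)e^{\eta/2}(1-\eta)^{-3/2}V_m$. By Lemma A.2, the event defining $P_G((1+\eta)^2\epsilon,(1-\eta)u)$ implies $\Gamma\ge t_{\lambda_me^{-\eta}}/\sqrt{1-\eta}$. Hence, uniformly in the rate,
$$P_B(\epsilon,u)\le\frac{e^{-\eta D_m/2}}{2m\sqrt\eta}+m^{-2}=o(1/m).$$
A union bound over draws and signs shows that the range is at most $2u$ with probability tending to one.

For the lower bound, use the variance $\alpha_*/(1+\eta)^2\le1$. Rescaling the conclusion of Section A.4 gives $mP_G(\epsilon/(1+\eta)^2,u)\to\infty$ for some $u=(1-o(1))V_m/(2+2\eta)$. By (a), $mP_B(\epsilon,(1-\eta)u)\to\infty$, and the same holds for $-g$. So the range is at least $2(1-\eta)u$ with probability tending to one. Let $\eta\to0$ sufficiently slowly in both bounds. ∎

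### A.8 Proof of Proposition 7

Samples with $g_i=Wx_i=0$ contribute nothing. For $s\in(0,1)$, put $M_s=m/(s\sqrt\eta)$. By Proposition 2(a), the $(1-s)$-quantile of $\widehat V_m(x_i)^2$ is at most $V_{M_s}(x_i)^2/(1-\eta)$.

Since $\sum_ig_ig_i^\top\preceq H$, Lemma A.2 gives
$$\sum_iV_M(x_i)^2\le4\epsilon D_M\le8\epsilon\log M.$$
Integrating the quantiles,
$$\mathbb E\sum_i\widehat V_m(x_i)^2\le\frac{8\epsilon}{1-\eta}\int_0^1\log\frac m{s\sqrt\eta}\,ds=\frac{4\epsilon}{1-\eta}\log\frac{e^2m^2}\eta.$$
For draws $SZ$ with any matrix $S$, replace $H$ by $S^\top HS$ and $g_i$ by $S^\top g_i$. If $S^\top HS=0$, all these ranges vanish. ∎

### A.9 Proof of Proposition 8

Apply Proposition 1 to $SHS$ and $Sg$. With $\Lambda=\lambda S^{-2}$, its quantities become
$$t_\lambda^2=g^\top(H+\Lambda)^{-1}g,\qquad e^{J}=\det(I+\Lambda^{-1}H)^{1/2},\qquad D\le d.$$

For the lower bound, let $\Lambda$ attain (4); a minimizer exists because the objective diverges as $\Lambda$ becomes singular. Take $S=\Lambda^{-1/2}$ and $\lambda=1$. Since $H+\Lambda\preceq f^{-2}H$, we have $t_\lambda^2\ge f^2g^\top H^{-1}g$ for every $g$, and (1) applies.

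For the upper bound, fix $S$ and put $f'=f\sqrt{1-\eta}$. Take the largest $\lambda$ for which $\Lambda=\lambda S^{-2}\preceq(f'^{-2}-1)H$. Then $e^J\ge M(f')$, and some $z\ne0$ satisfies $(H+\Lambda)z=f'^{-2}Hz$. For $g=Hz$, this gives $t_\lambda/\sqrt{1-\eta}=f\sqrt{g^\top H^{-1}g}$, and (1) applies again.

The second derivative of $\log\det(\Lambda+H)-\log\det\Lambda$ in a direction $\Delta$ is
$$\operatorname{tr}\big[(\Lambda^{-1}\Delta)^2\big]-\operatorname{tr}\big[((\Lambda+H)^{-1}\Delta)^2\big].$$
It is nonnegative because $0\prec(\Lambda+H)^{-1}\preceq\Lambda^{-1}$. The objective of (4) is therefore log-convex, and hence convex.

Finally, every feasible $\Lambda$ satisfies $I+\Lambda^{-1/2}H\Lambda^{-1/2}\succeq(1-f^2)^{-1}I$. This gives $M(f)\ge(1-f^2)^{-d/2}$. Equality requires $\Lambda=(f^{-2}-1)H$, which is feasible exactly when $H$ is diagonal. ∎
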